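\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ra}{\rightarrow}

\title{Causal Effect Identification in Alternative Acyclic Directed\\ Mixed Graphs by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Pe\~na and Bendtsen for identifying the effect of one variable on all the others in a causal model with additive, dependent errors. The proof replaces each variable by its residual, after which the identification formula is the chain rule followed by one substitution in an integral. We also make the hypotheses of the criterion explicit. The original proof of sufficiency needs a positive density, whereas the original proof of necessity uses singular errors. We prove each half in its original setting, show that neither holds in the setting of the other, and give one class of models in which the criterion is an equivalence.
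\end{abstract}

\section{Introduction}\label{sec:introduction}

Acyclic directed mixed graphs (ADMGs) describe causal models whose errors may be dependent. In the original ADMGs, a missing bidirected edge stands for a marginal independence between errors \citep{Richardson2003,Pearl2009}. In the alternative ADMGs (aADMGs) of \citet{Pena2016}, the errors are additive and a missing undirected edge stands for a conditional independence between them.

For the original ADMGs, \citet{TianPearl2002a} showed that the effect of a variable $X$ on all the others is identifiable exactly when no bidirected path joins $X$ to one of its children. \citet[Section 5.2]{PenaBendtsen2016} gave the counterpart for aADMGs, in which the paths are undirected and one may condition on an ancestral set. This is the theorem that we prove here. Both earlier proofs attach a factor to each connected component, and identify the factors by induction on the number of variables (see also \citealp{TianPearl2002b}). For aADMGs, the inductive step removes a variable, forms a marginal graph, and uses that the marginal distribution factorizes according to that graph. Later treatments of the original ADMGs obtain the factors by fixing variables one at a time \citep{Richardson2023,Bhattacharya2022}, and \citet{Pena2017} gave an identification algorithm for aADMGs.

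\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
(a)&(b)&(c)\\
\hline
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (1.2,0) (M) {$M$};
\node at (2.4,0) (Y) {$Y$};
\path[->] (X) edge (M);
\path[->] (M) edge (Y);
\path[-] (X) edge [bend left=50] (Y);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (1.6,0) (A) {$A$};
\node at (0.8,1) (Z) {$Z$};
\path[->] (X) edge (A);
\path[-] (X) edge (Z);
\path[->] (Z) edge (A);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (1.6,0) (A) {$A$};
\node at (0.8,1) (Z) {$Z$};
\path[->] (X) edge (A);
\path[-] (X) edge (Z);
\path[-] (Z) edge (A);
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{Three aADMGs. Only in (c) does an undirected path join $X$ to a child of $X$.}\label{fig:examples}
\end{figure}

With additive errors, the factors can be read off directly. Take the aADMG in Figure~\ref{fig:examples}(a), and consider the residuals $u_X=x$, $u_M=m-f_M(x)$ and $u_Y=y-f_Y(m)$. If $g$ denotes the density of the errors, then
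\[
p(x,m,y)=g(u_X,u_Y)\,g(u_M) \qquad\text{and}\qquad p(m,y\mid\wh{x})=g(u_Y)\,g(u_M).
\]
The two factors on the left are $p(x)p(y\mid x,m)$ and $p(m\mid x)$. The intervention integrates $u_X$ out of the first of them. Since $u_Y$ does not involve $x$, we may integrate over $x$ instead, and this gives the front-door formula
\[
p(m,y\mid\wh{x})=\Big[\int p(x')\,p(y\mid x',m)\,dx'\Big]\,p(m\mid x).
\]

Our contribution is to show that this computation is the whole proof of sufficiency for every aADMG. It needs no induction over graphs, no marginal graph, no closure of the model under marginalization, and no separation criterion for mixed graphs. The change of variables is a standard tool for additive noise models \citep{Hoyer2009} and causal normalizing flows \citep{Javaloy2023}. For linear models with bidirected edges, a related decomposition is due to \citet{Tian2005}; see also \citet[Section 6]{Drton2018}. For necessity, we keep the idea of Pe\~na and Bendtsen of trading a direct effect against dependent errors. We build both models from the same noise, so that their observed variables coincide. This removes their comparison of densities and their appeal to the {\it do}-calculus for aADMGs.

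The statement of the criterion needs some care. The original sufficiency proof divides by factors of the density, and so it tacitly assumes positivity. The original necessity proof makes several errors equal, and so it violates positivity. We prove both halves in these respective settings. We also show that the mismatch is unavoidable if the errors are Markov with respect to the undirected edges. In particular, the necessity half is false for nonsingular Gaussian errors with this Markov property. The criterion is an equivalence for positive densities if one assumes only the independences between components.

Section~\ref{sec:preliminaries} fixes the graphical notation. Section~\ref{sec:causal} defines the models and carries out the change of variables. Section~\ref{sec:identification} proves the criterion and then examines its hypotheses. Section~\ref{sec:conclusions} ends with a question that this leaves open.

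\section{Preliminaries}\label{sec:preliminaries}

This section collects the few graphical notions that we need. An aADMG $G$ over a finite set $V$ has directed and undirected edges, no loops and no directed cycles. Two nodes may be joined by an edge of each kind. If $A\ra B$ is in $G$, then $A$ is a parent of $B$ and $B$ is a child of $A$. We write $Pa(B)$ for the set of parents of $B$. A set is \emph{ancestral} if it contains the parents of all its members. The subgraph induced by $C\subseteq V$ is $G_C$. Nodes double as real random variables, and we drop the braces around singletons.

Throughout, $W'$ is a possibly empty ancestral set, $W=V\setminus W'$, and $X\in W$. The \emph{components} are the maximal subsets of $W$ that are connected by undirected paths in $G_W$. We call them $S^X,S_1,\ldots,S_k$, where $X\in S^X$. Thus, an undirected path in $G_W$ joins $X$ to one of its children if and only if $X$ has a child in $S^X$.

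We list $W$ as $V_1,\ldots,V_n$ with parents before children, and put $V^{(i)}=\{V_1,\ldots,V_i\}$. Each set $W'\cup V^{(i)}$ is then ancestral. Given $v\in\mathbb{R}^V$, we write $v_C$, $v_i$, $v^{(i)}$, $w'$ and $x$ for its restrictions to $C$, $V_i$, $V^{(i)}$, $W'$ and $X$.

\section{Causal Interpretation}\label{sec:causal}

This section defines the causal models and expresses their densities through that of the errors. A \emph{system} for $G$ consists of a random vector of errors $U=(U_A)_{A\in V}$ and the equations
\[
A=f_A(Pa(A))+U_A \qquad (A\in V),
\]
where the functions $f_A$ are measurable. We call the system
\begin{itemize}
\item \emph{positive} if $U$ has a strictly positive density,
\item \emph{Markov} if $U_I$ and $U_J$ are independent given $U_K$ whenever $I,J,K\subseteq V$ are disjoint and every undirected path in $G$ from $I$ to $J$ meets $K$, and
\item \emph{split} if $U_{S^X},U_{S_1},\ldots,U_{S_k}$ are mutually independent given $U_{W'}$.
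\end{itemize}
Every Markov system is split, because $W'$ meets every undirected path from a component to the union of the others. The models of \citet[Section 4.1]{PenaBendtsen2016}, linear or not, have Gaussian errors whose inverse covariance vanishes at the missing undirected edges. They are positive and Markov.

The intervention $\wh{x}$ deletes the equation of $X$ and substitutes the constant $x$ for $X$ in the other equations, leaving the errors as they are. The effect $p(W\setminus X\mid\wh{X},W')$ is the resulting conditional distribution of $W\setminus X$ given $W'$. It is \emph{identifiable} in a class of systems if any two members of the class with the same distribution of $V$ have the same effect, for almost all $(x,w')$. Identities between densities are also meant almost everywhere.\footnote{If the $f_A$ are continuous, then the variables after the intervention depend continuously on $x$. So their distribution is determined for every $x$ as soon as it is determined for almost every $x$.}

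In a positive system, we use $p$ for the marginal and conditional densities of the variables, and $g$ for those of the errors. From now on, $u$ denotes the vector of \emph{residuals} of the point $v$, that is
\[
u_A=v_A-f_A(v_{Pa(A)}) \qquad (A\in V).
\]

\begin{lemma}\label{lem:residuals}
In a positive system, $p(v_C)=g(u_C)$ for every ancestral set $C$.
\end{lemma}

\begin{proof}
Since $C$ is ancestral, $u_C$ is a function of $v_C$, and this function sends the variables in $C$ to their errors. It can be computed by replacing $v_A$ with $u_A$ one coordinate at a time, children before parents. Each replacement translates one coordinate by a function of the others. Hence it is a bijection and, by Fubini's theorem, it preserves Lebesgue measure.
\end{proof}

In particular, $v\mapsto u$ preserves null sets, so identities for $g$ may be evaluated at the residuals.

\section{Causal Effect Identification}\label{sec:identification}

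This section has two parts. The first proves the criterion. The second discusses its hypotheses, and is not needed for the proof.

\subsection{Residual-Based Causal Effect Identification}

For each component $S$, define from the observed density the factor
\[
Q(S\mid w')=\prod_{V_i\in S}p(v_i\mid v^{(i-1)},w').
\]

\begin{theorem}\label{the:main}
Let $G$ be an aADMG, let $W'$ be ancestral, and let $X\in W=V\setminus W'$.
\begin{enumerate}
\item If no undirected path in $G_W$ joins $X$ to one of its children, then $p(W\setminus X\mid\wh{X},W')$ is identifiable in the positive split systems, and hence in the positive Markov systems. Its density is
\begin{equation}\label{eq:formula}
p(v_{W\setminus X}\mid\wh{x},w')=\Big[\int Q(S^X\mid w')\,dx\Big]\prod_{j=1}^k Q(S_j\mid w').
\end{equation}
\item If there is such a path, then the effect is identifiable neither in the Markov systems nor in the positive split systems, even if the equations are linear and the errors are Gaussian.
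\end{enumerate}
In particular, the criterion is necessary and sufficient in the positive split systems.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Lemma~\ref{lem:residuals}, applied to $W'\cup V^{(i)}$ and $W'\cup V^{(i-1)}$, gives
\[
p(v_i\mid v^{(i-1)},w')=g(u_i\mid u^{(i-1)},u_{W'}).
\]
As the system is split, we may drop from $u^{(i-1)}$ the coordinates outside the component of $V_i$. The chain rule within a component $S$ then reads
\begin{equation}\label{eq:factor}
Q(S\mid w')=g(u_S\mid u_{W'}).
\end{equation}
The intervention $\wh{x}$ leaves a positive system for $G_{V\setminus X}$, with errors $U_{V\setminus X}$ and residuals $u_{V\setminus X}$. Apply Lemma~\ref{lem:residuals} to its ancestral sets $V\setminus X$ and $W'$, and use the independence of the components again:
\begin{equation}\label{eq:effect}
p(v_{W\setminus X}\mid\wh{x},w')=g(u_{W\setminus X}\mid u_{W'})
=\Big[\int g(u_{S^X}\mid u_{W'})\,du_X\Big]\prod_{j=1}^k g(u_{S_j}\mid u_{W'}).
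\end{equation}
Now $X$ has no child in $S^X$ by assumption, and none in $W'$ because $W'$ is ancestral. So the only residual in the integrand that involves $x$ is $u_X=x-f_X(v_{Pa(X)})$, and integrating over $u_X$ is the same as integrating over $x$. Substituting Equation~\ref{eq:factor} into Equation~\ref{eq:effect} yields Equation~\ref{eq:formula}.

\emph{Necessity.} Let $X-Z_1-\cdots-Z_m-A$ be a path in $G_W$, where $m\ge0$ and $A$ is a child of $X$. Take independent standard normal variables $(N_B)_{B\in V}$. For $\beta,\tau\in\{0,1\}$, put
\[
f_A=\beta X,\qquad U_A=(1-\beta)N_X+N_A,\qquad U_{Z_i}=N_X+\tau N_{Z_i}.
\]
Let all other functions be zero, and let all other errors be $U_B=N_B$. Then $X=N_X$ and $A=N_X+N_A$, so the observed variables do not depend on $\beta$. After the intervention, however, $A=\beta x+U_A$ is independent of $W'$ and has mean $\beta x$. Hence, for either $\tau$, the systems with $\beta=0$ and $\beta=1$ have the same distribution of $V$ and different effects.

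If $\tau=0$, the errors on the path form a Markov chain along it, and the remaining errors are independent of this chain and of each other. So both systems are Markov. If $\tau=1$, then $U$ is an invertible linear image of $N$, and only errors within $S^X$ are dependent. So both systems are positive and split.
\end{proof}

Pe\~na and Bendtsen write the integral in Equation~\ref{eq:formula} as a sum. They define $Q(S\mid w')$ by averaging the mechanisms of $S$ over the distribution of $U_S$ given $U_{W'}$, which for additive errors gives $g(u_S\mid u_{W'})$. Thus Equation~\ref{eq:factor} is the auxiliary theorem that they prove by induction.

\subsection{The Role of the Assumptions}

The theorem of Pe\~na and Bendtsen consists of part 1 of Theorem~\ref{the:main} for positive Markov systems and part 2 for Markov systems. One might hope to have both parts in one of these two classes. The next result rules this out.

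\begin{proposition}\label{pro:sharp}
The criterion is not sufficient in the Markov systems, and it is not necessary in the positive Markov systems.
\end{proposition}

\begin{proof}
Let $W'=\emptyset$. The aADMG in Figure~\ref{fig:examples}(b) satisfies the criterion. Let $U_X$ and $U_A$ be independent and standard normal, and let $U_Z=U_X$. Put $X=U_X$, $Z=U_Z$ and $A=\beta X+(1-\beta)Z+U_A$. This system is Markov and its observed variables do not depend on $\beta$. Yet $A$ has mean $\beta x$ after the intervention.

The aADMG in Figure~\ref{fig:examples}(c) violates the criterion. In any positive Markov system for it, $U_A$ and $U_X$ are independent given $U_Z$. By Lemma~\ref{lem:residuals},
\[
p(z,a\mid\wh{x})=g(u_Z,u_A)=g(u_Z)\,g(u_A\mid u_X,u_Z)=p(z)\,p(a\mid x,z),
\]
so the effect is identifiable.
\end{proof}

The second graph is the opening example of \citet{PenaBendtsen2016}, who identify the effect of $X$ on $A$ in it by adjusting for $Z$. The adjustment breaks down when $Z=X$, which is the case used in the necessity proof.

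Finally, their Section 5.2 writes the mechanisms as conditional densities $p(v_A\mid v_{Pa(A)},U_A)$, and one may wish to let these be arbitrary, discrete or continuous, for $A\in W$. Theorem~\ref{the:main} extends to this reading. Assume that the errors are Markov, that $W'$ and $U_{W'}$ determine each other, and that $p(v)>0$. For $C\subseteq W$, replace $g(u_C\mid u_{W'})$ with
\[
q(C)=E\Big[\prod_{A\in C}p(v_A\mid v_{Pa(A)},U_A)\;\Big|\;w'\Big].
\]
Then $p(v^{(i)}\mid w')=q(V^{(i)})$ and $p(v_{W\setminus X}\mid\wh{x},w')=q(W\setminus X)$ by the definition of the model, and $q(C)=\prod_S q(C\cap S)$ by the independence of the components. So $p(v_i\mid v^{(i-1)},w')=q(S\cap V^{(i)})/q(S\cap V^{(i-1)})$ for $V_i\in S$, and these ratios multiply to $Q(S\mid w')=q(S)$. If $X$ has no child in $S^X$, then $\int q(S^X)\,dx=q(S^X\setminus X)$ by Fubini's theorem, and Equation~\ref{eq:formula} follows. In this form, the argument is that of Tian and Pearl with the induction replaced by a telescoping product. For necessity, take our two systems with $\tau=1$ and count $N_{Z_i}$ as part of the mechanism of $Z_i$. The errors are then the Markov errors of the case $\tau=0$, while $p(v)>0$.

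\section{Conclusions}\label{sec:conclusions}

We have proved the criterion of Pe\~na and Bendtsen by passing to residuals. In these coordinates, the factor of a component is the conditional density of its errors, and an intervention integrates out one error. The criterion says that this integral may be taken over the observed variable instead.

The criterion is exact for positive split systems. By Proposition~\ref{pro:sharp}, it is only sufficient for positive Markov systems, where independences within a component identify further effects. We leave open the problem of finding an exact graphical criterion for that class.

\end{document}
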